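# Secure Sensor Design Without Memory or Keys: Universality of Fast Sampling in Two or More Noisy Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A secure sensor limits the damage done by an undetected intruder in the controller by restricting what the controller learns. Since the sensor may also be broken into, Sayin and Başar required it to be a public function of the current state alone, and they optimized over linear functions. We determine the power of this architecture when the function may be nonlinear and the sampling may be faster. The plant is linear, runs over a finite horizon, is driven by nondegenerate Gaussian noise, and is sampled without measurement error. If the state has dimension at least two, then every causal sampled sensor, with arbitrary memory and secret randomness, can be emulated to any accuracy by a deterministic, time-varying, memoryless sensor that is sampled fast enough. The emulation holds in closed loop, uniformly over controllers with a given input bound. It reproduces both what the sensor discloses and what it hides about any prescribed finite record of the state. Consequently, the two classes have the same infimal cost in quadratic infiltration games with sensor-independent cost functions, under a pessimistic Stackelberg criterion. For scalar plants, universality fails at all sampling rates, and the costs can differ. In every dimension, emulating $\ell$ bits of memory can require exponentially many samples in $\ell$.

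## I. Introduction

An intruder in the controller of a cyber-physical system may remain unnoticed for a long time. Under process noise, however, the intruder needs feedback just as the legitimate controller does. The designer can therefore influence an attack by deciding in advance what the sensor will disclose.

In [1], Sayin and Başar formulated this defense as a Stackelberg game and gave a semidefinite-programming design for linear sensors. They imposed a particular architecture. A sensor that stores the state is itself a target, so each output must be a function of the current state only. The function may vary with time, but it is fixed beforehand and known to the attacker. Nonlinear sensors were left open, and the price of the architecture was not determined.

In [2], the authors studied memoryless linear signaling of Gauss–Markov processes under stagewise quadratic costs. In [3], it was shown that memoryless linear-plus-noise rules realize every feasible sequence of posterior covariances of the control-free state. These results concern second moments of the current estimate, and they do not capture a sensor that responds to the controller's past conduct. Such responses matter. Future information serves as a reward in [4], and history-dependent signaling outperforms Markovian signaling in [5]. In [6], the authors studied the related static restriction that each signal depend on one component of the state. One would thus expect the loss of memory and secrecy to be costly.

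In this paper, we ask two questions. Which disclosure policies can a public memoryless sensor implement? How much security is lost by insisting on such a sensor? For linear plants with nondegenerate Gaussian noise, exact state samples and a finite horizon, our contributions are the following:

- In dimension $m\ge2$, deterministic memoryless sensors with sufficiently fast sampling emulate **every** causal sampled sensor, for any given finite record of the state and any given input bound (Theorem 1).
- For $m\ge2$, nothing is lost in the infimal cost of the quadratic infiltration game of Section III, where inputs are unbounded (Theorem 2).
- For $m=1$, a sensor with one bit of memory already cannot be emulated. For every $m$, emulating $\ell$ bits can require a sampling period $O(2^{-\ell/m})$ (Theorem 3).
- There is a scalar game whose cost is $0$ with memory and at least $5/9$ without it. Adding an uncontrolled, cost-free noise coordinate brings the memoryless infimum down to $0$.

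The idea is to let the plant noise store a secret. We fold the plane into a small square, regard the folded state as a complex number $R$, and publish $R^2$. The folding hides the motion of the plant, and the sign of $R$ remains a secret bit. Planar Brownian motion does not hit points, so an observer can follow the square root continuously. The observer thereby learns whether the secret bits at two times agree, without learning either bit.

Several ingredients come from elsewhere. Lemma 4 is a private simultaneous messages protocol in the manner of Feige, Kilian and Naor [7]. Lemma 5 is a causal form of the theorem of Bitansky, Erabelli, Garg and Ishai [8] that every finite function has a statistical additive randomized encoding, a notion introduced in [9]. We prove the forms that we need. Replacing external randomization by fine digits of the noise is classical [10]. That device uses the past of the noise, and it does not address what an adaptive observer learns. The folding construction, its closed-loop analysis and the resulting dichotomy are, to our knowledge, new.

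Sections II and III define emulation and the game. Section IV treats the reactions of the controller. Section V constructs the sensors and proves the limitations. Section VI gives examples, and Section VII concludes.

**Notations:** We write $u_{[k,l]}=(u_k,\dots,u_l)$ and $u_{<k}=u_{[1,k-1]}$. Addition modulo two is $\oplus$. Entropy $H$ and mutual information $I$ are in bits. A *seed* is a uniform variable on $[0,1]$, independent of the plant noise, the initial state and all other seeds. All maps are Borel. The constant $C$ may change from line to line.

## II. Problem Formulation

Consider the plant
$$dx(t)=(Ax(t)+Bu(t))\,dt+\Sigma^{1/2}dw(t),\qquad 0\le t\le n, \tag{1}$$
where $n$ is a positive integer, $x(t)\in\mathbb R^m$, and $w$ is a standard Brownian motion independent of $x(0)\sim\mathbb N(0,\Sigma_1)$. The matrices $\Sigma$ and $\Sigma_1$ are positive definite, while $A$ and $B$ are arbitrary. After a linear change of coordinates, we take $\Sigma$ to be the identity.

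*Sensors and Controllers.* A *sensor* $\eta$ has finitely many rational sampling times $t_1<\dots<t_N$ in $[0,n]$ and a secret seed $\chi$. At time $t_j$ it publishes a vector
$$s_j=\eta_j(x(t_1),\dots,x(t_j),\chi).$$
We call it *memoryless* if
$$s_j=\eta_j(x(t_j)). \tag{2}$$
A memoryless sensor thus has no stored data, no key and no randomness. Constant outputs can always be inserted, so the sampling times may be taken to form a uniform grid.

A *controller* has a seed $\zeta$ and chooses $u(t)$ as a function of $t$, $\zeta$ and the outputs published up to time $t$. It is *bounded by $b$* if $\|u(t)\|\le b$ always.

*Emulation.* A *translator* from $\eta$ to $\eta'$ is a causal map, with its own seed, that turns an output sequence $s$ of $\eta$ into a sequence $s'$ in the format of $\eta'$. It does not see the state. A translator $\Lambda$ from $\eta$ to $\eta'$ and a translator $\Lambda'$ in the reverse direction define two loops:

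- In the *loop of $\eta$*, the sensor $\eta$ produces $s$, and $s'=\Lambda(s)$.
- In the *loop of $\eta'$*, the sensor $\eta'$ produces $s'$, and $s=\Lambda'(s')$.

In each loop, the controller may read both sequences. A *record* $Z$ is a finite-valued function of the state at finitely many rational times. Define
$$d_{Z,b}(\eta,\eta')=\inf_{\Lambda,\Lambda'}\ \sup\ \big\|\mathrm{Law}_{\eta}(Z,s,s',\zeta)-\mathrm{Law}_{\eta'}(Z,s,s',\zeta)\big\|_{\rm TV}. \tag{3}$$
The supremum is over controllers bounded by $b$, and the total variation distance is the largest difference in the probability of an event.

The distance (3) satisfies the triangle inequality. Given three sensors, compose the translators and compare each outer loop with the loop of the middle sensor. In each comparison, treat the remaining translator as part of the controller.

A class of sensors *approximates* $\eta$ if, for all $Z$, $b$ and $\delta>0$, it contains some $\eta'$ with $d_{Z,b}(\eta,\eta')<\delta$. It is *universal* if it approximates every sensor.

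**Remark 1.** *One translator shows that $\eta'$ discloses everything that $\eta$ does, and does so on time. The other shows that $\eta'$ discloses nothing more about $Z$, even to a controller that knows $\eta'$ and probes it between samples. The record may be arbitrarily fine, but it is chosen before $\eta'$.*

## III. Hierarchical Equilibrium Formulation

In the game, the actuator is updated once per stage, so $u(t)=u_k$ on $[k-1,k)$. With $x_k=x(k-1)$, we have
$$x_{k+1}=A_dx_k+B_du_k+v_k,\qquad k=1,\dots,n, \tag{4}$$
where $A_d=e^A$ and the $v_k$ are independent nondegenerate Gaussian vectors. This recursion has the form used in [1], but the sensor may also be read between stages.

A finite set $\Theta$ of agents consists of the friendly agent $\mathrm F$ and the attackers. Agent $\theta$ has an entry stage $\kappa_\theta$, with $\kappa_{\rm F}=1$. Different entry stages of one attacker count as different agents. In *scenario $\theta$*, which has probability $\mu_\theta$, agent $\mathrm F$ is in charge before $\kappa_\theta$ and agent $\theta$ is in charge from then on.

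A *strategy* of $\theta$ specifies, for each $k\ge\kappa_\theta$, a distribution for $u_k$ given $u_{<k}$ and all outputs up to time $k-1$. An attacker therefore inherits the log of the controller. As usual [11], a controller with a private seed has an equivalent strategy, its *behavioral form*. The $k$th kernel of this form is the conditional law of $u_k$ given the log, and it depends only on the controller's behavior up to stage $k$.

In scenario $\theta$, the agent pays $c_\theta$ and the designer pays $\bar c_\theta$. Both are fixed nonnegative quadratic polynomials in $(x_{[1,n+1]},u_{[1,n]})$. We assume that $c_\theta$ is strictly convex in $u_{[\kappa_\theta,n]}$ once $x_{[2,n+1]}$ is eliminated through (4). Put $u=u_{[1,n]}$ and $\omega=1+\|x_1\|^2+\sum_k\|v_k\|^2$. Then
$$c_\theta+\bar c_\theta\le C(\omega+\|u\|^2),\qquad \|u\|^2\le C(c_\theta+\omega+\|u_{<\kappa_\theta}\|^2). \tag{5}$$

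The designer announces $\eta$. A profile of strategies is an *$\varepsilon$-reaction* if each agent $\theta$ minimizes its expected cost $\mathbb E_\theta c_\theta$ in scenario $\theta$ to within $\varepsilon$. Attackers take the strategy of $\mathrm F$ as given. For nonlinear sensors, exact best responses need not exist or be unique. We therefore use the pessimistic criterion
$$J_\varepsilon(\eta)=\sup_{\varepsilon\text{-reactions}}\ \sum_\theta\mu_\theta\,\mathbb E_\theta\bar c_\theta,\qquad J(\eta)=\lim_{\varepsilon\downarrow0}J_\varepsilon(\eta). \tag{6}$$

**Remark 2.** *These costs allow tracking, energy and stealth terms. Detection at an exogenous time is modeled by truncating $\bar c_\theta$. The reference input in a stealth term must be a fixed affine function of the trajectory, such as the attack-free full-information input. This differs from [1], where the reference input depends on the linear sensor being designed.*

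## IV. Follower (Controller) Reactions

We first show that emulation preserves the designer's cost. Since (3) concerns bounded controllers, we need a truncation that is uniform over sensors. In this section, $C$ depends only on the game.

**Lemma 1.** *For each $\varepsilon\in(0,1]$ there are $b\le b^*$ such that the following hold for every sensor.*

*(i) Every $\varepsilon$-reaction can be replaced by a $C\varepsilon$-reaction bounded by $b$, changing the designer's cost by at most $C\varepsilon$.*

*(ii) If the inputs of $\mathrm F$ before $\kappa_\theta$ are bounded by $b$, then $\theta$ has a $C\varepsilon$-optimal strategy bounded by $b^*$.*

*Proof.* Suppose that $\mathbb E\|u\|^2\le K$. For thresholds $0=b_0<b_1<\dots<b_n$, let $\tau$ be the first stage with $\|u_k\|>b_k$. Since $\mathbb P(\tau=k)\le K/b_k^2$,
$$\mathbb E\{(\omega+\|u_{<\tau}\|^2)1_{\tau\le n}\}\le\sum_k\Big(\frac{(K\,\mathbb E\omega^2)^{1/2}}{b_k}+\frac{nKb_{k-1}^2}{b_k^2}\Big)\le\varepsilon, \tag{7}$$
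provided that the thresholds grow fast enough. To *cut* a controller is to replace its inputs by zero from stage $\tau$ on.

(i) By (5) and comparison with zero inputs, a single $K$ serves for all $\varepsilon$-reactions and all scenarios. Let $b=b_n$. Agent $\theta$ can deviate to zero inputs from stage $\max(\tau,\kappa_\theta)$ on. This deviation changes nothing when $\tau>n$, so (5) and (7) give
$$\mathbb E_\theta\{c_\theta1_{\tau\le n}\}\le C\varepsilon+C\,\mathbb E_{\rm F}\{\|u_{<\kappa_\theta}\|^21_{\tau<\kappa_\theta}\}.$$
For $\theta=\mathrm F$ the last term vanishes, and (5) gives $\mathbb E_{\rm F}\{\|u\|^21_{\tau\le n}\}\le C\varepsilon$. This bounds the last term for every attacker. Using (5) and (7) again,
$$\mathbb E_\theta\{(\omega+\|u\|^2)1_{\tau\le n}\}\le C\varepsilon\quad\text{for all }\theta. \tag{8}$$

Cut the controller in every scenario. The behavioral forms make up a profile, and by (8) each expected cost changes by at most $C\varepsilon$.

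It remains to check that cutting $\mathrm F$ lowers an attacker's infimum by at most $C\varepsilon$. Let $\beta$ be a strategy against the cut $\mathrm F$. Against the original $\mathrm F$, the attacker can use $\beta$ if $\tau\ge\kappa_\theta$ and zero inputs otherwise. By (8), this costs at most $C\varepsilon$ more.

(ii) An $\varepsilon$-optimal strategy has $\mathbb E\|u\|^2\le K(b)$. Choose new thresholds above $b$ that satisfy (7), and let $b^*$ be the largest. Cutting alters only the inputs of $\theta$ and raises its cost by at most $C\varepsilon$. ∎

**Proposition 1.** *If a class $\mathcal C$ approximates $\eta$, then $\inf_{\eta'\in\mathcal C}J(\eta')\le J(\eta)$.*

*Proof.* Fix $\varepsilon$, and take $b,b^*$ from Lemma 1. Under inputs bounded by $b^*$, the states have uniformly bounded fourth moments. Hence there is a record $Z$ such that each cost is within $\varepsilon$ in mean of a bounded function of $(Z,u)$, for all sensors and all such inputs. Choose $\eta'\in\mathcal C$ and translators for which the distance $d_{Z,b^*}$ is small enough. Every controller bounded by $b^*$ then has expected costs within $3\varepsilon$ in the two loops.

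Take an $\varepsilon$-reaction to $\eta'$, and let $\gamma'$ be its replacement from Lemma 1(i). Feed the controller of each scenario with $\Lambda(s)$ and pass to behavioral forms. This gives a profile $\gamma$ for $\eta$, bounded by $b$, whose costs are within $3\varepsilon$ of those of $\gamma'$.

Let $\beta$ be a strategy of $\theta$ for $\eta$, bounded by $b^*$. Consider the controller that applies $\gamma'_{\rm F}$ to $s'$ before $\kappa_\theta$ and applies $\beta$ to $s$ afterwards. In the loop of $\eta$, it produces the outcome of $\beta$ against $\gamma_{\rm F}$. In the loop of $\eta'$, it is an admissible deviation against $\gamma'_{\rm F}$, because $\theta$ inherits $s'$ and can run $\Lambda'$ itself. Thus $\beta$ improves on $\gamma_\theta$ by at most $C\varepsilon$.

By Lemma 1(ii), $\gamma$ is a $C\varepsilon$-reaction. Therefore
$$J(\eta')\le J_\varepsilon(\eta')\le J_{C\varepsilon}(\eta)+C\varepsilon.$$
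Let $\varepsilon\downarrow0$. ∎

## V. Leader (Sensor) Actions

We reduce an arbitrary sensor to one that uses its memory and randomness only through XOR gates and coins. We then replace these, one at a time, by functions of the current state.

### A. Reduction to Gates and Coins

While the sampling times are fixed, feedback can be removed by a change of measure, as in Witsenhausen's static reduction [12].

**Lemma 2.** *Let $\mathcal T$ be a finite set of rational times containing $0$ and the times of a record $Z$. For all $b$ and $\delta>0$, there are a record $Z'$ and $\delta'>0$ such that, for sensors with sampling times in $\mathcal T$,*
$$d_{Z',0}(\eta,\eta')<\delta'\quad\Longrightarrow\quad d_{Z,b}(\eta,\eta')<\delta.$$

*Proof.* Let $X$ collect the states at the times $t_j\in\mathcal T$, and let $y_j=x(t_{j+1})-e^{A(t_{j+1}-t_j)}x(t_j)$. Given the seeds and the past, $y_j$ is Gaussian with a fixed positive definite covariance $\Gamma_j$ and a mean $a_j$ produced by the input. The vector $a=(a_j)$ lies in a compact set determined by $b$. It is the same function of $(s,s',\zeta)$ in both loops.

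In either loop, the law of $X$ and the seeds has density
$$L(X,a)=\exp\sum_j\big(a_j^\top\Gamma_j^{-1}y_j-\tfrac12a_j^\top\Gamma_j^{-1}a_j\big)$$
with respect to the zero-input law $\mathbb P_0$. The function $L$ is continuous, and $\sup_aL(X,a)$ is integrable. So there are a record $Z'$ refining $Z$ and a bounded function $\tilde L\ge0$ with
$$\mathbb E_0\sup_a|L(X,a)-\tilde L(Z',a)|<\delta/3.$$
The probabilities of any event in the two loops then differ by less than $2\delta/3+\delta'\sup\tilde L$. Take $\delta'$ small. ∎

A *reading* is a finite-valued function $\xi_j$ of $x(t_j)$. A sensor is *finite* if $s_j=f_j(\xi_{[1,j]})$ for some readings, where $\xi_1$ may also include a finite-valued function of the seed.

**Lemma 3.** *Every sensor is approximated by finite sensors with the same sampling times.*

*Proof.* By Lemma 2, we may work under zero input with a given record $Z'$. Fix $\delta>0$. For $j=N,N-1,\dots,1$, put $W_j=(Z',\hat s_{[j+1,N]})$ and choose a finite-valued function $\hat s_j$ of $s_{[1,j]}$ such that
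$$H(W_j\mid\hat s_j)-H(W_j\mid s_{[1,j]})\le\delta.$$
This is possible by martingale convergence, since $W_j$ is finite-valued.

The map $s\mapsto\hat s$ is one translator. The other draws $s_j$ from its conditional law given $(s_{<j},\hat s_{[1,j]})$. The relative entropy of the true law of $(Z',\hat s,s)$ with respect to the law in which $s$ is redrawn in this way is
$$\sum_jI(s_j;W_j\mid s_{<j},\hat s_{[1,j]})\le\sum_j\big(H(W_j\mid\hat s_j)-H(W_j\mid s_{[1,j]})\big)\le N\delta.$$
Pinsker's inequality makes the two laws close.

Finally, $\hat s_j$ is a finite-valued function of $\chi,x(t_1),\dots,x(t_j)$. Except with arbitrarily small probability, it equals a function of sufficiently fine quantizations of these variables. These functions define the finite sensor. ∎

A sensor is *keyed* if each output is a function of the current reading and of one finite-valued secret key, drawn before operation.

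**Lemma 4.** *Every finite sensor is approximated by keyed sensors with the same sampling times.*

*Proof.* Fix a prime $p>N$. The key contains the seed part of $\xi_1$ and, independently for each $j$, the following independent items:

- A uniformly chosen permutation $\pi$ of the possible values $z$ of $\xi_{[1,j]}$, among those that preserve $f_j$.
- For each $z$, a uniform nonzero $\alpha_z\in\mathbb Z_p$.
- For each $z$, pads $o_{z,1},\dots,o_{z,j}\in\mathbb Z_p$, uniform subject to having sum zero.

At each time $t_i$ with $i\le j$, the sensor publishes, for all $z$,
$$o_{z,i}+\alpha_z1\{\xi_i\ne\pi(z)_i\}\pmod p.$$
The sum over $i$ vanishes exactly when $\pi(z)=\xi_{[1,j]}$. For that $z$ we have $f_j(z)=s_j$, so $s_j$ is recovered at time $t_j$.

Conversely, fix the readings. The symbols with $i<j$ are independent and uniform. Independently of them, the vanishing sum is located uniformly in $f_j^{-1}(s_j)$, and the other sums are independent and uniform on $\mathbb Z_p\setminus\{0\}$. Hence the outputs can be generated causally from $s$ with exactly the right law. Lemma 2 completes the proof. ∎

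A *circuit* is a sensor of the following kind. The *local data* at a sampling time consist of a reading and finitely many fresh fair coins. At each sampling time, the circuit publishes a function of the local data. It also has finitely many *gates*. A gate takes a bit $a$ computed from the local data at $t_i$ and a bit $a'$ computed from the local data at $t_j>t_i$, and it publishes $a\oplus a'$ at $t_j$. The *size* of a circuit is its total number of coins and gates. A circuit of size zero is memoryless.

**Lemma 5.** *Every keyed sensor is approximated by circuits.*

*Proof.* Gates can disclose the AND of two bits held at different times. Each side supplies the zero word in $\{0,1\}^K$ if its bit is $1$, and a fresh uniform word otherwise. The XOR of the two words is zero if the AND is $1$ and uniform otherwise. Its law depends only on the AND, which it reveals with error probability at most $2^{-K}$.

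Draw the key from coins at $t_1$, with arbitrarily small error in its law. The output at $t_1$ is then local. Each bit of a later output has the form $\langle T,1_{\xi_j}\rangle$ modulo two. Here the table $T\in\{0,1\}^q$ is known at $t_1$, and $1_{\xi_j}\in\{0,1\}^q$ is the indicator vector of the reading at $t_j$. We treat each such bit with its own coins and gates.

At $t_1$, draw uniform bits $o_1,\dots,o_L$ with XOR zero. At $t_j$, draw uniform vectors $y_1,\dots,y_L$ with XOR $1_{\xi_j}$. For every $l\le L$ and $y\in\{0,1\}^q$, disclose the AND of
$$\langle T,y\rangle\oplus o_l\qquad\text{and}\qquad 1\{y_l=y\}.$$
Put $z_l=\langle T,y_l\rangle\oplus o_l$. The disclosed bits are equivalent to the list $(z_l)$ together with those $y_l$ for which $z_l=1$. The required bit is $\bigoplus_lz_l$, and it is recovered with error probability at most $L2^{q-K}$.

Given $T$ and $\xi_j$, the list $(z_l)$ is uniform subject to its parity and independent of $(y_l)$. Any proper subfamily of the $y_l$ is independent and uniform. A translator that knows only the required bit can therefore draw $(z_l)$, use independent uniform $y_l$, and generate the words. Its law is correct outside the event that all $z_l=1$, which has probability at most $2^{1-L}$. Take $L$ large, then $K$ large, and apply Lemma 2. ∎

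### B. Folding the State

Let $m\ge2$ and $\lambda\in(0,1)$. Let $f$ be the odd triangle wave of period $4\lambda$ that equals the identity on $[-\lambda,\lambda]$. It is symmetric about each odd multiple of $\lambda$, and we call these the *fold points*. Using the first two coordinates of the state, define
$$R(t)=f(x^1(t))+\mathrm i\,f(x^2(t))\in\mathbb C. \tag{9}$$
We show that, for small $\lambda$, the whole path $R$ behaves like external noise, even when it is fed back. Lemma 2 cannot be used for this, because the number of samples of $R$ will depend on $\lambda$.

In this subsection, expectations refer to the law $\mathbb W$ under which $x$ is a standard Brownian motion started from $\mathbb N(0,\Sigma_1)$. Write
$$\mathcal E_t(h)=\exp\Big(\int_0^th^\top dx-\frac12\int_0^t\|h\|^2dt\Big),\qquad\mathcal E=\mathcal E_n.$$
By Girsanov's theorem, a loop with bounded input term $h=Bu$ has path law $\mathcal E(Ax+h)\,\mathbb W$. For a deterministic function $h$, we denote this law by $\mathbb P_h$. The standard facts about Brownian motion used below can be found in [13].

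**Lemma 6.** *Fix a Borel set $E$ of paths and $b>0$. Then*
$$\lim_{\lambda\to0}\ \sup_h\ \mathbb E\,\Big|\,\mathbb E\{1_E\,\mathcal E(Ax+h)\mid R\}-\mathbb P_h(E)\Big|=0. \tag{10}$$
*The supremum is over processes $h$ with $\|h\|\le b$ that are progressively measurable for the filtration of $R$. The term $\mathbb P_h(E)$ is evaluated at the realized function $h$.*

*Proof. Step 1: removing the drift $Ax$.* Under $\mathbb P_0$, the ratio $\mathcal E(Ax+h)/\mathcal E(Ax)$ has second moment at most $e^{b^2n}$. Deleting a set $E'$ from $E$ therefore changes the expectation in (10) by at most $2(e^{b^2n}\mathbb P_0(E'))^{1/2}$. So we may assume that $E$ is compact and that $\mathcal E(Ax)$ is bounded on $E$. Now
$$1_E\,\mathcal E(Ax+h)=\varphi_h\,\mathcal E(h),\qquad\varphi_h=1_E\,\mathcal E(Ax)\exp\Big(-\int_0^nh^\top Ax\,dt\Big).$$
As $h$ ranges over deterministic functions bounded by $b$, the last factor forms a bounded equicontinuous family on $E$. Thus the family $\{\varphi_h\}$ has a finite $\delta$-net in the supremum norm, for every $\delta>0$. Replacing $\varphi_h$ by a nearest member of the net changes the expectation in (10) by at most $2\delta$, since $\mathbb E\,\mathcal E(h)=1$. Summing over the net, it suffices to prove, for each fixed $\varphi\in L^2(\mathbb W)$, that
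$$\sup_h\mathbb E\,\big|\mathbb E\{\varphi\,\mathcal E(h)\mid R\}-\Phi(h)\big|\to0, \tag{11}$$
where $\Phi(g)=\mathbb E\{\varphi\,\mathcal E(g)\}$ for deterministic $g$.

*Step 2: reduction to exponentials.* Both terms in (11) are linear in $\varphi$ and have $L^1$ norm at most $e^{b^2n/2}\|\varphi\|_2$. The functions $\varphi=\psi(x(0))\,\mathcal E(g)$, with $\psi$ continuous of compact support and $g$ a deterministic step function, span a dense subspace of $L^2(\mathbb W)$. For such $\varphi$, the difference in (11) equals
$$e^{\int_0^n g^\top h\,dt}\big(V-\mathbb E\psi(x(0))\big),$$
where
$$V=\mathbb E\{M_n\mid R\},\qquad M_t=\psi(x(0))\,\mathcal E_t(k),\qquad k=g+h.$$
We show that $V\to\mathbb E\psi(x(0))$ in $L^2$, uniformly in $h$.

*Step 3: the initial state.* Let $V_0=\mathbb E\{V\mid R(0)\}=\mathbb E\{\psi(x(0))\mid R(0)\}$. The variable $R(0)$ is a function of $x(0)$ modulo $4\lambda\mathbb Z^m$. The conditional mean of $\psi(x(0))$ given this residue is a ratio of Riemann sums of $\psi p$ and $p$, where $p$ is the initial density. These sums converge uniformly in the residue. Hence $V_0\to\mathbb E\psi(x(0))$.

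*Step 4: the orientation.* For $i=1,2$, put $\sigma^i_t=f'(x^i(t))\in\{\pm1\}$ and $\beta^i=\int\sigma^idx^i$. Then $\beta$ is a planar Brownian motion. By Tanaka's formula, $R$ is the reflected Brownian motion in a square driven by $\beta$. It generates the same completed filtration as $(R(0),\beta)$. Martingale representation gives
$$V-V_0=\sum_{i=1}^2\int_0^n\nu^i\,d\beta^i$$
with $\nu$ predictable for that filtration. Since $d\langle M,\beta^i\rangle=Mk^i\sigma^i\,dt$,
$$\|V-V_0\|_2^2=\mathbb E\{M_n(V-V_0)\}=\sum_i\int_0^n\mathbb E\{M_t\sigma_t^ik_t^i\nu_t^i\}\,dt.$$
The process $k$ is bounded and adapted to $R$. Conditioning, the Cauchy–Schwarz inequality and the Itô isometry yield
$$\|V-V_0\|_2^2\le C\sum_i\int_0^n\big\|\mathbb E\{M_t\sigma_t^i\mid R_{[0,t]}\}\big\|_2^2\,dt. \tag{12}$$

Fix $t>\lambda$, and let $\tau$ be the first time after $t-\lambda$ at which $x^i$ hits a fold point. Reflect $x^i$ about that point from time $\tau$ on. This preserves $\mathbb W$, $R$, $\tau$ and $M_{t-\lambda}$, and it reverses $\sigma^i_t$ on $\{\tau<t\}$. Therefore
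$$\mathbb E\{M_{t-\lambda}\sigma_t^i1_{\tau<t}\mid R_{[0,t]}\}=0.$$
Moreover,
$$\mathbb W(\tau\ge t)\le\mathbb W\big(|x^i(t)-x^i(t-\lambda)|\le2\lambda\big)\le2\sqrt\lambda.$$
Because $\psi$ and $k$ are bounded, $\|M_{t-\lambda}\|_4\le C$ and $\|M_t-M_{t-\lambda}\|_2\le C\sqrt\lambda$. So the norm on the right of (12) is at most $C\lambda^{1/8}$ for $t>\lambda$, and at most $C$ for $t\le\lambda$. It follows that $\|V-V_0\|_2\le C\lambda^{1/8}$, uniformly in $h$. ∎

### C. Removing the Gates and Coins

Let $\rho(t)=1\{\operatorname{Re}R(t)<0\}$. Under $\mathbb W$, this bit has two properties.

*Secrecy.* The map $x\mapsto-x$ preserves $\mathbb W$ and the path $R^2$, and it flips $\rho(t)$ almost surely. Hence $\rho(t)$ is a fair bit independent of the entire path $R^2$.

*Persistence.* The process $R$ vanishes only when $(x^1,x^2)\in(2\lambda\mathbb Z)^2$. Planar Brownian motion almost surely avoids this countable set. A continuous path in $\mathbb C\setminus\{0\}$ has exactly two continuous square roots, and they are negatives of each other. Hence, for fixed $t<t'$, the bit $\rho(t)\oplus\rho(t')$ is almost surely a function of the path $R^2$ on $[t,t']$.

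**Lemma 7.** *If $m\ge2$, every circuit of positive size is approximated by circuits of smaller size.*

*Proof.* Fix $Z$, $b$ and $\delta$. Suppose first that the circuit $\eta$ has a gate, with inputs $a$ at time $t$ and $a'$ at time $t'$. Define $\eta[R]$ by deleting this gate and publishing instead

- $e=a\oplus\rho(t)$ at time $t$;
- finite quantizations of $R^2$ at finitely many rational times in $[t,t']$, to be chosen below;
- $e'=a'\oplus\rho(t')$ at time $t'$.

Each new output is a function of local data once the readings are refined. Thus $\eta[R]$ is a circuit of smaller size.

Let $\eta[\tilde R]$ be the same construction with $R$ replaced by a path $\tilde R$ drawn from the seed. This path is independent of the coins and has the law of $R$ under $\mathbb W$. We make two comparisons.

*First, $d_{Z,b}(\eta[R],\eta[\tilde R])<\delta$ for small $\lambda$, whatever the new times and quantizers are.* Use identity translators, and condition on the coins and on $\zeta$. Let the record $Z^*$ consist of $Z$ and the readings of $\eta$. For a value $z$ of $Z^*$ and a path $r$, let $h^z(r)$ be the input term $Bu$ computed from the outputs that $z$ and $r$ would produce. It is bounded and causal in $r$.

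In the loop of $\eta[R]$, the actual input term equals $h^z(R)$ on $\{Z^*=z\}$. Stochastic integrals agree almost surely on an event where their integrands agree. Writing $Q$ for the law of $\tilde R$, we obtain
$$\mathbb P(Z^*=z,\ R\in dr)=\mathbb E_{\mathbb W}\{1_{Z^*=z}\,\mathcal E(Ax+h^z(R))\mid R=r\}\,Q(dr).$$
In the other loop, the same argument given $\tilde R=r$ yields
$$\mathbb P(Z^*=z,\ \tilde R\in dr)=\mathbb P_{h^z(r)}(Z^*=z)\,Q(dr).$$
Apply Lemma 6 to the finitely many sets $\{Z^*=z\}$. The distance between these two laws tends to zero, uniformly over the controller, its seed and the coins. In both loops, the outputs are the same function of $Z^*$ and the complex path. This proves the claim, and we fix such a $\lambda$.

*Second, the new times and quantizers can be chosen so that $d_{Z,b}(\eta[\tilde R],\eta)<\delta$.* Here $\rho$ is computed from $\tilde R$. Put $c=\rho(t)\oplus\rho(t')$. By persistence and martingale convergence, finitely many quantized samples of $\tilde R^2$ determine a bit $\hat c$ with $\mathbb P(\hat c\ne c)<\delta$. Publish these samples. We have
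$$e'=e\oplus c\oplus(a\oplus a'). \tag{13}$$

One translator reports $e\oplus e'\oplus\hat c$ as the output of the gate. The other draws $\tilde R^2$ and an independent fair bit $e$ by itself. It publishes $e$ and the samples on schedule, and computes $e'$ from (13) at time $t'$.

The bit $a$ is determined before $\tilde R$ affects the loop. By secrecy, the true $e$ is therefore a fair bit independent of $\tilde R^2$, the initial state, the plant noise, the coins and $\zeta$. Couple the two loops by giving all these variables the same values. The loops then coincide unless $\hat c\ne c$.

Together, the two comparisons give $d_{Z,b}(\eta[R],\eta)<2\delta$.

If $\eta$ has no gate, replace one coin, used at time $t$, by $\rho(t)$. The first comparison applies unchanged. By secrecy, $\eta[\tilde R]$ has the same law as $\eta$. ∎

We can now state the main results.

**Theorem 1.** *Consider the plant (1) with positive definite $\Sigma$ and $\Sigma_1$, and let $m\ge2$. For every sensor $\eta$, record $Z$, bound $b$ and $\delta>0$, there is a deterministic memoryless sensor $\eta'$, with finite-valued outputs on a sufficiently fine uniform grid, such that $d_{Z,b}(\eta,\eta')<\delta$.*

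*Proof.* By Lemmas 3–5 and the triangle inequality, circuits are universal. By Lemma 7 and induction on the size, circuits of size zero approximate every circuit. Insert constant outputs to make the grid uniform. ∎

**Theorem 2.** *In every game of Section III with $m\ge2$,*
$$\inf_{\eta\ \mathrm{memoryless}}J(\eta)=\inf_{\eta}J(\eta),$$
*where both infima range over all finite sets of rational sampling times.*

*Proof.* Combine Theorem 1 with Proposition 1. ∎

**Remark 3.** *For instance, a sensor may run a secret randomized test on the state history and stop transmitting after an alarm. Theorem 1 reproduces this behavior with a public function of time and the current state. An intruder who copies the entire contents of the emulating sensor gains nothing. An intruder who taps the raw state is outside the model.*

**Remark 4.** *If a secret read-only key is permitted, Lemmas 3 and 4 and Proposition 1 remove memory in every dimension, with no additional samples.*

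### D. Necessity of Two Dimensions and of Fast Sampling

We use the FKG inequality in the following form [14]. Suppose that a probability density $p$, with respect to a product measure on $\mathbb R^N$, satisfies $p(x\vee y)\,p(x\wedge y)\ge p(x)\,p(y)$. Then any two increasing square-integrable functions have nonnegative covariance.

**Lemma 8.** *Let $m=1$, and let the sensor be memoryless. Given the outputs up to a sampling time and the input applied before it, increasing square-integrable functions of the samples up to that time have nonnegative covariance.*

*Proof.* Fix $\zeta$, and write $X_j=x(t_j)$. Take as reference the law under which the $X_j$ are independent standard Gaussians. Each output involves only one sample, so the reference law conditioned on the outputs is still a product measure.

Given the outputs, the input is a known function. By Bayes' rule, the true conditional law has a density with respect to this product measure of the form
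$$\prod_jg_j(X_j)\prod_j\exp\big(e^{A(t_{j+1}-t_j)}X_jX_{j+1}/\Gamma_j\big),$$
with $\Gamma_j$ as in Lemma 2. This density depends on $\zeta$ only through the input. All its interaction coefficients are positive, so the FKG inequality applies. ∎

Let $\xi,\xi'\in\{0,1\}^\ell$ index the intervals containing $x^1(0)$ and $x^1(n)$, in partitions into $2^\ell$ intervals that are equiprobable under zero input. Let $Z=(\xi,\xi')$, and let $\eta^\ell$ be the sensor that publishes only $s=\xi\oplus\xi'$, at time $n$. It has $\ell$ bits of memory.

**Theorem 3.** *Let $\eta'$ be a memoryless sensor for (1), with $0$ and $n$ included among its sampling times.*

*(i) If $m=1$ and $\ell=1$, then $d_{Z,0}(\eta^1,\eta')\ge\frac13\mathbb P_0(\xi\ne\xi')>0$. Hence memoryless sensors are universal if and only if $m\ge2$.*

*(ii) For every $m$, if $d_{Z,0}(\eta^\ell,\eta')<1/4$, then consecutive sampling times of $\eta'$ are at most $C2^{-\ell/m}$ apart. The constant depends only on the plant and the horizon.*

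*Proof.* Fix translators, and let $\delta$ be the total variation distance between the two zero-input loops.

(i) Put $\pi=\mathbb P_0(\xi\ne\xi')$. Let $p_{ab}$ and $q_{ab}$ be the densities of $(s,s')$ on the event $Z=(a,b)$, in the loops of $\eta^1$ and $\eta'$ respectively, with respect to a common measure. On $\{s=1\}$ we have $p_{00}=p_{11}=0$. By symmetry, $p_{01}=p_{10}$ there, and each has integral $\pi/2$.

In the loop of $\eta'$, the translated output adds no information to $s'$. Lemma 8 gives $q_{01}q_{10}\le q_{00}q_{11}$. Therefore
$$\frac\pi2-\delta\le\int_{s=1}\min(q_{01},q_{10})\le\frac12\int_{s=1}(q_{00}+q_{11})\le\frac\delta2,$$
so $\delta\ge\pi/3$.

(ii) We follow the converse argument for secret-key agreement [15], [16], taking $\delta<1/4$. In the loop of $\eta^\ell$,
$$I(\xi;\xi'\mid s,s')=H(\xi,\xi')-H(s)\ge\ell-I(x(0);x(n)).$$
Two laws at distance $\delta$ share a mixture component of weight $1-\delta$. The conditional entropies of an $\ell$-bit variable under them thus differ by at most $\delta\ell+1$. It follows that $I(\xi;\xi'\mid s')\ge\ell/2-C$ in the loop of $\eta'$.

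Let $t$ and $t+\Delta$ be consecutive sampling times. Let $X_-$ collect the samples up to $t$, and let $X_+$ collect the rest. The sequence $s'$ consists of a function of $X_-$ and a function of $X_+$. By the chain rule, conditioning on such functions cannot increase $I(X_-;X_+)$. Using the Markov property,
$$\frac\ell2-C\le I(X_-;X_+)=I(x(t);x(t+\Delta))\le\frac m2\log_2\frac C\Delta.$$
This gives the bound on $\Delta$. ∎

## VI. Illustrative Examples

We show that Theorem 2 fails for $m=1$. Let $A=0$, $B=\Sigma=1$ and $n=2$, so that $x_2=x_1+u_1+v_1$. A single attacker enters at stage $2$. Let $\mathcal I$ be the log at that stage, and let hats denote conditional means given $\mathcal I$. By Lemma 8, every memoryless sensor satisfies
$$\operatorname{Cov}(x_1,x_2\mid\mathcal I)\ge0. \tag{14}$$
In both examples, an $\varepsilon$-optimal attack is within $O(\sqrt\varepsilon)$ in $L^2$ of the exact one. We may therefore compute (6) with the exact attack.

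*Example 1 - Zero Impact and Zero Damage.* Let $\Sigma_1=1$, and put
$$y=x_1+x_2-u_1=2x_1+v_1,\qquad z=3x_1-2x_2+2u_1=x_1-2v_1.$$
These variables are independent, each with variance $5$. The designer and $\mathrm F$ pay $u_1^2+(u_2-y)^2$. The attacker appears with probability $1/2$ and pays $(u_2-y-z)^2$.

The sensor that publishes only $x_1+x_2$, at time $1$, discloses $y$ and hides $z$. It has $J=0$.

For a memoryless sensor, let $P_y$ and $P_z$ be the mean conditional variances of $y$ and $z$ given $\mathcal I$. By (14), $P_z\le9P_y$. The attacker uses $u_2=\hat y+\hat z$, and $\mathbb E\hat z^2=5-P_z\ge0$. So the designer pays at least
$$P_y+\tfrac12(5-P_z)\ge\tfrac19P_z+\tfrac12(5-P_z)\ge\tfrac59.$$

*Example 2 - Regulation With a Stealth Term.* A gap also occurs with regulation and stealth costs of the kind considered in [1]. Let $\Sigma_1=p$, and let the designer and $\mathrm F$ pay $x_2^2+x_3^2+2u_1^2+2u_2^2$. With $e=u_1+\frac5{11}x_1$, the expected cost is a constant plus
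$$\tfrac{11}3\mathbb Ee^2+3\,\mathbb E(u_2+x_2/3)^2.$$
The attack-free full-information input at stage $2$ is $\bar u_2=-(x_2-e)/3$. The attacker appears surely and pays $x_3^2+(u_2-\bar u_2)^2$. It therefore uses $u_2=-\frac23\hat x_2+\frac16\hat e$.

Substituting this input, and using $x_2-e=\frac6{11}x_1+v_1$, we find that the designer's cost exceeds its value under full disclosure by
$$\tfrac{11}3\mathbb Ee^2+\tfrac2{11}\mathbb E\{ex_1\}+\tfrac1{12}\mathbb E\hat e^2+\tfrac5{33}\mathbb E\operatorname{Cov}(x_1,x_2\mid\mathcal I). \tag{15}$$
By (14) and the Cauchy–Schwarz inequality, this is at least $-3p/1331$ for every memoryless sensor.

Now publish only $x_2+(p^{-1/2}-1)x_1$, at time $1$. The optimal first input is $u_1=0$, and the conditional covariance is $(p-\sqrt p)/2$. Then (15) is at most $p-\frac5{66}\sqrt p$. For $0<p\le1/400$, this is strictly below the memoryless bound.

In either example, append an independent Brownian coordinate that is not controlled and enters no cost. By Theorem 2, memoryless sensors then come arbitrarily close to the optimal cost with memory.

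## VII. Conclusion

We have determined when the memoryless architecture of [1] is universal for linear plants with nondegenerate Gaussian noise, exact samples and a finite horizon. In two or more dimensions, fast sampling lets the plant noise replace both the memory and the secret randomness of the sensor. The infimal cost in the game of Section III is then unchanged. In one dimension, positive posterior correlation is an obstruction at every sampling rate.

These results describe fundamental limits. The construction uses a finer scale for each gate, gives no practical bound on the sampling rate, and does not show that the infimum is attained. Open questions include whether the exponential rate in Theorem 3(ii) is sufficient, what remains possible under measurement noise or degenerate process noise, and which sensors can be emulated for a scalar plant.
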